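# Converses of the Comparison Theorems for Regular Splittings of Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** The classical comparison theorems for regular splittings deduce an inequality between spectral radii from an entrywise inequality. We prove converses for comparisons which hold on a whole class of matrices. Suppose that two formulas in $L$ and $U$ give splittings of $A=I-L-U$ which are regular, or weak regular of both types, whenever $L,U\ge0$ and $\rho(L+U)<1$. Then their iteration matrices satisfy $\rho(T_1)\le\rho(T_2)$ for all such matrices, of all orders, if and only if

$$T_1^{k+2}A^{-1}\le 3(k+1)(k+2)\,T_2^kA^{-1}$$

for all such matrices and all $k\ge0$. Under a normalization, the result extends to strongly connected block structures, and in that generality the order $k^2$ is best possible. For undamped methods the factor disappears, and the best exponent relating the spectral radii of two multiplicative Schwarz sweeps can be computed in polynomial time. A converse in terms of generating functions also covers point incomplete factorizations.

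*Subject Classification.* AMS: 65F10, 15B48.

## § 1. Introduction

Comparison theorems rank iterative methods by their spectral radii. A computation, however, stops after finitely many steps, and the spectral radius bounds the error at a given step only up to factors which depend on the matrix and its order. Our main purpose is to show that, for a broad class of methods, a ranking valid for *all* M-matrices of a given block structure necessarily controls every component of the error at every step, with constants independent of the matrix (Theorems 2 and 4). Thus suitably relaxed forms of the classical sufficient conditions are also necessary.

The rest of this section recalls the earlier results. The new results, with examples, are stated in § 2 and proved in § 3.

Inequalities between matrices are entrywise. A splitting $A=M-N$ is *regular* if $M^{-1}\ge0$ and $N\ge0$. More generally, it is *weak regular of both types* if

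$$M^{-1}\ge0,\qquad T:=M^{-1}N\ge0,\qquad NM^{-1}\ge0. \tag{1.1}$$

For the system $A\mathbf x=\mathbf b$, the iteration $M\mathbf x^{(k+1)}=N\mathbf x^{(k)}+\mathbf b$ has the error

$$\mathbf x-\mathbf x^{(k)}=T^kA^{-1}(\mathbf b-A\mathbf x^{(0)}). \tag{1.2}$$

For two splittings $A=M_i-N_i$, we write $T_i:=M_i^{-1}N_i$ and $\rho_i=\rho_i(A):=\rho(T_i)$.

**Theorem A** (Varga [15]). *For a regular splitting, $\rho(T)<1$ if and only if $A$ is nonsingular with $A^{-1}\ge0$. In that case $\rho(T)=\rho(A^{-1}N)/(1+\rho(A^{-1}N))$.*

**Theorem B** (Woźnicki [16]). *For two regular splittings with $A^{-1}\ge0$, the inequality $M_1^{-1}\ge M_2^{-1}$ implies $\rho_1\le\rho_2$.*

**Theorem C** (Csordas and Varga [3]). *For two regular splittings with $A^{-1}\ge0$, we have $\rho_1\le\rho_2$ if, for some $j\ge1$,*

$$(A^{-1}N_1)^jA^{-1}\le(A^{-1}N_2)^jA^{-1}. \tag{1.3}$$

*If $A^{-1}>0$ and $\rho_1<\rho_2$, then* (1.3) *holds for all sufficiently large $j$.*

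Many further sufficient conditions are known [5, 10, 14, 17]. The converse in Theorem C has a threshold depending on $A$, and it can fail when $\rho_1=\rho_2$ [3]. Iterates are compared in [1] and norms in [13], and Marek and Szyld [10] point out that comparing iterates is not equivalent to comparing spectral radii.

Indeed, no uniform converse holds for an individual matrix. For $A=\operatorname{tridiag}(-\varepsilon,1,-\varepsilon)$ of order $n$, the forward and backward Gauss–Seidel matrices $T_F$ and $T_B$ have equal spectral radii. Yet the $(1,n)$ entry of $T_F^{n-1}A^{-1}$ is at least $\varepsilon^{n-1}$, while that of $T_BA^{-1}$ is $O(\varepsilon^{n+1})$ as $\varepsilon\to0$.

The earlier result closest to ours is the following.

**Theorem D** (Gemignani and Poloni [6, § 6]). *Let $A=I-B$ be nonsingular and lower Hessenberg of order $n$, with $B$ substochastic. Then $T_B^k\le T_F^{k-n+1}A^{-1}$ for $k\ge n-1$, and hence $\rho(T_B)\le\rho(T_F)$.*

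Its authors observe that this comparison does not seem to follow from the classical criteria. We show that a delayed entrywise inequality of this kind lies behind every comparison in our setting.

Several of our tools are borrowed. Walks and circuits are used to study splittings in [2, 6, 12]. Power series are derived from intertwining relations in noncommutative function theory [8], and path matrices are used to isolate their coefficients in [4]. Closing a walk in order to exploit periodic data is the usual device in theorems of Livšic type (cf. [7]). Exchanging the tails of two crossing paths goes back to Karlin and McGregor [9].

## § 2. Statements of New Results

We first say what is meant by one method applied to many matrices. Let $\Gamma$ be a finite, strongly connected directed graph with at least one arc; loops and multiple arcs are allowed. Let $\delta$ be the least integer such that, for all vertices $i,j$, not necessarily distinct, some walk from $i$ to $j$ has length between $1$ and $\delta$.

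A *$\Gamma$-matrix* is a matrix of any order, given together with a decomposition

$$A=I-B,\qquad B=\sum_aB_a,\qquad\rho(B)<1. \tag{2.1}$$

Here the indices are partitioned into blocks, possibly empty, one for each vertex. We write $P_i$ for the diagonal projector onto block $i$, and require $B_a=P_iB_aP_j\ge0$ for each arc $a$ from $i$ to $j$. For one vertex with two loops, (2.1) reads $A=I-L-U$, and $\delta=1$. Other graphs give block tridiagonal, block Hessenberg and multicolor structures.

A *method* assigns to each $\Gamma$-matrix a splitting satisfying (1.1), in such a way that, for any two $\Gamma$-matrices $A,A'$ and any rectangular $X\ge0$,

$$P_iX=XP_i'\ \text{ and }\ B_aX=XB_a'\ \text{ for all }i,a\quad\Longrightarrow\quad MX=XM'. \tag{2.2}$$

Condition (2.2) is automatic if $M$ is given by a fixed formula in the $P_i$ and $B_a$, built from scalars, sums, products and inverses. The Jacobi and Gauss–Seidel iterations, and SOR and SSOR with $0<\omega\le1$, are examples. A method is *regular* if all its splittings are.

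For a walk $w=a_1\cdots a_n$ of length $|w|=n$, put $B_w:=B_{a_1}\cdots B_{a_n}$. For the trivial walk at the vertex $i$, put $B_w:=P_i$. Then $A^{-1}=\sum_wB_w$. Subwalks are always consecutive, and may be trivial.

**Proposition 1.** *The methods are exactly the assignments*

$$M^{-1}=\sum_wm(w)B_w, \tag{2.3}$$

*where $0\le m\le1$, where $m$ is positive on trivial walks, and where $m(v)\ge m(w)$ whenever $v$ is a subwalk of $w$.*

Our main result is

**Theorem 2.** *Let two methods on $\Gamma$ be given, and let $c>0$. If $\delta>1$, assume that $M_2=I$ when $B=0$. Then the following are equivalent:*

i) *$\rho_1(A)\le\rho_2(A)^c$ for every $\Gamma$-matrix $A$;*

ii) *for every $\Gamma$-matrix $A$ and all integers $j,k\ge0$ with $cj\ge k+\delta+1$,*

$$T_1^jA^{-1}\le3(k+1)(k+2)\,T_2^kA^{-1}. \tag{2.4}$$

*For $A=I-L-U$, it suffices in* i) *to consider strictly lower triangular $L$ and strictly upper triangular $U$.*

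Take $c=\delta=1$, and start both iterations from the same vector with nonnegative residual. By (1.2), each component of the error of the first method after $k+2$ steps is at most $3(k+1)(k+2)$ times that of the second after $k$ steps. Neither the order, the conditioning nor the departure from normality of $A$ enters. Irreducibility is not needed, and ties between the spectral radii are allowed.

No fixed delay reduces the order of the factor in (2.4).

**Theorem 3.** *Fix an integer $D\ge0$. For arbitrarily large $k$, there are a graph $\Gamma$ with $\delta=1$, two methods with $\rho_1\le\rho_2$ on all $\Gamma$-matrices, and a $\Gamma$-matrix $A$, such that for some entry*

$$(T_1^{k+D}A^{-1})_{xy}\ge\frac{k^2}{576\cdot2^D}\,(T_2^kA^{-1})_{xy}>0. \tag{2.5}$$

The graph and the methods in Theorem 3 depend on $k$. We do not determine the best order for the subclass of regular methods.

Call a method *undamped* if $m$ takes only the values $0$ and $1$. For such a method, cut off from a walk $w$ its shortest initial segment with $m=0$, and repeat on the remainder as long as possible. Let $\tau(w)$ be the number of cuts.

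**Theorem 4.** *For two undamped methods on $\Gamma$ and $c>0$, the following are equivalent:*

i) *$\rho_1(A)\le\rho_2(A)^c$ for every $\Gamma$-matrix $A$;*

ii) *$T_1^jA^{-1}\le T_2^kA^{-1}$ for every $\Gamma$-matrix $A$, whenever $cj\ge k+\delta$;*

iii) *$c\tau_1-\tau_2$ is bounded above on the walks of $\Gamma$.*

*Suppose that these hold, and that $A$ is irreducible with $\rho_1(A)>0$. Then $\rho_1(A)=\rho_2(A)^c$ if and only if $\tau_2-c\tau_1$ is bounded on the walks with $B_w\ne0$. In particular, equality depends only on the zero patterns of the $B_a$.*

The hypothesis of Theorem B says that $T_1A^{-1}\le T_2A^{-1}$. For $c=\delta=1$, Theorem 4 replaces it by the necessary and sufficient condition

$$T_1^{k+1}A^{-1}\le T_2^kA^{-1}\quad\text{for all }A\text{ and }k.$$

Thus the asymptotically faster method is never more than one iteration behind.

The delay $\delta$ cannot be reduced in general. On the block tridiagonal graph with $p\ge3$ vertices and no loops, $\delta=p-1$. For forward and backward Gauss–Seidel, $\tau$ counts the ascending and the descending arcs, respectively. The two counts differ by at most $p-1$, so the spectral radii agree, while the walk $1\to2\to\cdots\to p$ requires the full delay.

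Condition iii) can often be checked mechanically. A *sweep* is a list $H_1,\dots,H_q$ of subgraphs which together contain all vertices of $\Gamma$. Its iteration matrix is

$$T=(I-Q_1A)\cdots(I-Q_qA),\qquad Q_\ell:=\sum_{w\text{ in }H_\ell}B_w. \tag{2.6}$$

If $H_\ell$ is an induced subgraph, $Q_\ell$ is an exact solve on the corresponding blocks. Sweeps therefore include block Gauss–Seidel and multiplicative Schwarz iterations, with arbitrary orderings, overlaps and repetitions.

**Corollary 5.** *Every sweep is an undamped method. Given $\Gamma$ and two sweeps, one can compute in polynomial time a number $c^*\ge0$, rational or $+\infty$, with the following property: for $c>0$, the inequality $\rho_1\le\rho_2^{\,c}$ holds on all $\Gamma$-matrices if and only if $c\le c^*$.*

As an example, let $\Gamma$ be the complete loopless graph on three vertices, which describes three-color orderings. Let the first method consist of two forward Gauss–Seidel steps, so that $\tau_1$ is half the number of ascents, rounded down. Let the second be symmetric Gauss–Seidel, $M_2=(I-L)(I-U)$, so that $\tau_2$ counts the descents immediately followed by an ascent.

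At most two ascents are consecutive, so $\tau_1\le\tau_2+1$. Hence two forward steps are at least as fast as one symmetric step, without any symmetry of $A$. With four colors this is false, as repetition of $1\to2\to3\to4\to1$ shows.

No fixed $j$ in (1.3) yields the three-color comparison. Indeed, $A^{-1}N=\sum_{k\ge1}T^k$, so by (3.2) below the coefficient of $B_w$ in $(A^{-1}N)^jA^{-1}$ is $\binom{\tau(w)}j$. The first $3j-1$ arcs of $1\to2\to3\to1\to\cdots$ have $\tau_1=j$ and $\tau_2=j-1$.

Finally, we drop (2.2), which point incomplete factorizations need not satisfy. Let $\mathcal M$ be the class of nonsingular M-matrices of all orders with unit diagonal. A *point method* assigns a regular splitting to each $A\in\mathcal M$. Let $E_{yx}$ be a matrix unit and $Z_K$ the cyclic shift of order $K\ge2$. Then

$$\hat A:=A\otimes I_K-\eta E_{yx}\otimes Z_K,\qquad\eta>0, \tag{2.7}$$

couples $K$ copies of $A$ in a ring. We call a point method *stable* if, for all sufficiently large $K$,

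$$\hat N\ge N\otimes I_K\quad\text{and}\quad\hat M^{-1}\ge M^{-1}\otimes I_K\qquad\text{whenever }A,\hat A\in\mathcal M. \tag{2.8}$$

**Proposition 6.** *Every regular method for $A=I-L-U$, applied with $L$ and $U$ the strictly triangular parts of $I-A$, is a stable point method. So is the incomplete factorization $\mathrm{ILU}(q)$, for each level of fill $q\ge0$.*

For this class, the matrices in (1.3) give an exact criterion once they are summed.

**Theorem 7.** *Two stable point methods satisfy $\rho_1\le\rho_2$ on $\mathcal M$ if and only if*

$$\sum_{j\ge0}s^j(A^{-1}N_1)^jA^{-1}\le(1+s)\sum_{j\ge0}s^j(A^{-1}N_2)^jA^{-1} \tag{2.9}$$

*for all $A\in\mathcal M$ and all $s>0$ with $s\rho(A^{-1}N_2)<1$.*

The factor $1+s$ is attained. The two symmetric Gauss–Seidel splittings, $N_1=LU$ and $N_2=UL$, always have equal spectral radii. For $L=E_{21}$ and $U=E_{13}$ of order three, the $(2,3)$ entries of the two sums are $1+s$ and $1$.

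To conclude this section, we stress that the hypotheses concern nonsymmetric matrices as well. Forward and backward Gauss–Seidel have equal spectral radii on all symmetric matrices, so the example in § 1 shows that a comparison on symmetric matrices alone does not imply (2.4).

## § 3. Proofs

For a walk $w=a_1\cdots a_n$ and $0\le x\le y\le n$, put $w[x,y]:=a_{x+1}\cdots a_y$, a trivial walk when $x=y$. The *path matrix* of $w$ is the $\Gamma$-matrix with indices $0,\dots,n$ in which $x$ lies in the block of the vertex reached after $x$ arcs, and the only nonzero entries of the $B_a$ are $(B_{a_x})_{x-1,x}=1$. On this matrix, the $(0,n)$ entry of any series $\sum_v\phi(v)B_v$ is $\phi(w)$.

*Proof of Proposition 1.* Let $m$ have the stated properties, and call the series (2.3) $Q$. Then

$$T:=I-QA=\sum_wt(w)B_w, \tag{3.1}$$

where $t(w)=1-m(w)$ for trivial $w$, and $t(wa)=m(w)-m(wa)$. Thus $T\ge0$, and similarly $I-AQ\ge0$. The positive vector $\mathbf v=A^{-1}\mathbf 1$ satisfies $T\mathbf v=\mathbf v-Q\mathbf 1<\mathbf v$. Hence $\rho(T)<1$, and $Q$ is nonsingular. Condition (2.2) follows term by term.

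Conversely, let a method be given, and write $Q=M^{-1}$. Since $A^{-1}-Q=TA^{-1}$, we have $0\le Q\le A^{-1}$.

Let $A^{(k)}$ be the $\Gamma$-matrix indexed by the walks of length at most $k$, each in the block of its last vertex, with nonzero entries $(B_a^{(k)})_{u,ua}=1$. If $w$ starts at $i$, let $m(w)$ be the entry of $Q^{(k)}$ in column $w$ and in the row of the trivial walk at $i$. Then $0\le m(w)\le1$, and the other entries of that row vanish. Applying (2.2) to $A^{(k+1)}$ and $A^{(k)}$ with $X=\binom I0$ shows that $m(w)$ does not depend on $k\ge|w|$.

Now fix a $\Gamma$-matrix $A$ and a vector $\xi\ge0$, and define a $\Gamma$-matrix $\tilde A$ by

$$\tilde B_a:=\begin{bmatrix}B_a^{(k)}&R_a\\0&B_a\end{bmatrix}.$$

Here row $u$ of $R_a$ is $\xi^TB_uB_a$ if $|u|=k$, and is zero otherwise. By (2.2) with $X=\binom I0$, the upper left block of $\tilde Q$ is $Q^{(k)}$.

Let $X_0$ have the rows $\xi^TB_u$, $|u|\le k$. Then $X=\binom{X_0}I$ intertwines $\tilde A$ with $A$ as in (2.2), so $XQ=\tilde QX$. In the row of the trivial walk at $i$, this reads

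$$\xi^TP_iQ=\sum_{|w|\le k}m(w)\,\xi^TP_iB_w+\mathbf r_k^T.$$

The bound $0\le\tilde Q\le\tilde A^{-1}$ gives $0\le\mathbf r_k^T\le\xi^TP_iB^{k+1}A^{-1}$. Letting $k\to\infty$ proves (2.3).

Finally, (1.1) on path matrices gives $m(wa)\le m(w)$ and $m(aw)\le m(w)$. Nonsingularity of $Q$ on the path matrix of a trivial walk gives $m>0$ there. □

We next interpret the error matrices probabilistically. Fix a method and a walk $w$ of length $n$. For $0<\theta\le1$ and $0\le x\le n$, set

$$f_\theta(x):=\min\{y:\ x\le y\le n,\ m(w[x,y])<\theta\},$$

where $\min\emptyset=\infty$ and $f_\theta(\infty)=\infty$. By Proposition 1, $f_\theta$ is nondecreasing in $x$. If $\theta$ is uniformly distributed, then $f_\theta(x)=y$ with probability $t(w[x,y])$.

Say that a list $\theta_1,\dots,\theta_k$ *survives* if $f_{\theta_k}\circ\cdots\circ f_{\theta_1}(0)\le n$. For independent uniform $\theta_1,\theta_2,\dots$, let $\tau(w)$ be the length of the longest surviving initial list. It is almost surely finite, because $m$ is positive on trivial walks. For an undamped method, it is the number defined in § 2. Put

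$$g_k(w):=\Pr(\tau(w)\ge k),\qquad F(w;z):=\mathbb E\,z^{\tau(w)}\in[1,\infty]\quad(z\ge1).$$

Multiplying out (3.1) gives

$$T^kA^{-1}=\sum_wg_k(w)B_w, \tag{3.2}$$

and consequently

$$F(A;z):=A^{-1}+(z-1)\sum_{k\ge1}z^{k-1}T^kA^{-1}=\sum_wF(w;z)B_w, \tag{3.3}$$

with the convention $\infty\cdot0=0$. As $A^{-1}\ge I$, for $z>1$ this matrix is finite if and only if $z\rho(T)<1$.

In order to prove Theorem 2, we need three lemmas.

**Lemma 8.** *Whenever the concatenations are defined, $a$ being an arc,*

$$g_{j+k}(uv)\ge g_j(u)g_k(v), \tag{3.4}$$

$$F(uav;z)\le zF(u;z)F(v;z). \tag{3.5}$$

*In particular, passing to a subwalk increases neither $g_k$ nor $F$.*

*Proof.* Suppose that the first $j$ variables survive on $u$ and the next $k$ survive on $v$. These events are independent. After $j$ steps on $uv$, the position is not beyond the start of $v$. As the maps $f_\theta$ are nondecreasing, the whole list survives on $uv$. This proves (3.4), and its cases $j=0$ and $k=0$ give the last assertion.

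On $uav$, step $\tau(u)+1$ leads at least to the start of $v$. By monotonicity again, $\tau(uav)\le\tau(u)+1+\tau'$, where $\tau'$ is computed on $v$ from the subsequent variables. Since $\tau(u)+1$ is a stopping time, $\tau'$ is independent of $\tau(u)$ and distributed as $\tau(v)$. This proves (3.5). □

**Lemma 9.** *Under the hypotheses of Theorem 2, assertion* i) *implies*

$$z^{cj}g_j^{(1)}(w)\le z^\delta F_2(w;z) \tag{3.6}$$

*for all walks $w$, all $j\ge0$ and all $z\ge1$.*

*Proof.* We may assume that $j\ge1$, that $z>1$, and that $\Phi:=z^\delta F_2(w;z)$ is finite.

If $w$ is trivial, its path matrix has order one, and $g_j^{(i)}(w)=\rho_i^j$. Finiteness of $\Phi$ gives $z\rho_2<1$, so the left side of (3.6) is at most $1$.

Otherwise, complete $w$ to a closed walk $\gamma=wv$ with $1\le|v|\le\delta$. Put $n:=|\gamma|$, and choose $r>0$ with $r^n\Phi<1$. Form a $\Gamma$-matrix $C$ from the path matrix of $\gamma$ by identifying the indices $0$ and $n$ and replacing each entry $1$ of the $B_a$ by $r<1$.

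Apply (3.5) at each arc of each copy of $v$. Interior vertices of $v$ occur only if $\delta>1$, and then $F_2=1$ on trivial walks by hypothesis. Hence

$$F_2(\gamma^qw;z)\le\Phi^{q+1}\qquad(q\ge0).$$

A walk of length $\ell$ around the cycle is a subwalk of $\gamma^qw$ with $q=\lfloor\ell/n\rfloor+2$. Each row sum of $F_2(C;z)$ is therefore at most $\sum_\ell r^\ell\Phi^{\ell/n+3}<\infty$. Thus $z\rho_2(C)<1$, and i) gives $\rho_1(C)\le z^{-c}$.

On the other hand, (3.2) and (3.4) give

$$(T_1^{qj}C^{-1})_{00}\ge r^{qn}g_{qj}^{(1)}(\gamma^q)\ge\bigl(r^ng_j^{(1)}(w)\bigr)^q.$$

Taking $q$-th roots and letting $q\to\infty$, we obtain $r^ng_j^{(1)}(w)\le\rho_1(C)^j\le z^{-cj}$. Now let $r^n$ increase to $1/\Phi$. □

Inequality (3.6) involves all iterates of the second method. The next lemma reduces it to a single iterate.

**Lemma 10.** *For every method, every walk $w$ and every $k\ge0$,*

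$$\inf_{z\ge1}z^{-k-1}F(w;z)\le3(k+1)(k+2)\,g_k(w). \tag{3.7}$$

*Proof.* Write $g_j=g_j(w)$, and put $g_{-1}:=1$. We first show that

$$g_\alpha g_\beta\le(\alpha+1)\,g_k\,g_{\alpha+\beta-k-1}\qquad(0\le\alpha\le k\le\beta). \tag{3.8}$$

Take independent lists $\theta_1,\dots,\theta_\beta$ and $\theta_1',\dots,\theta_\alpha'$, and suppose that both survive. Let their successive positions be $0=X_0\le\dots\le X_\beta$ and $0=Y_0\le\dots\le Y_\alpha$. Put $d:=k-\alpha$. Let $i$ be the least index in $\{0,\dots,\alpha\}$ with $X_{i+d}\le Y_i$, or let $i=\alpha$ if there is none. Consider the two lists

$$(\theta_1,\dots,\theta_{i+d},\,\theta'_{i+1},\dots,\theta'_\alpha),\qquad(\theta_1',\dots,\theta'_{i-1},\,\theta_{i+d+1},\dots,\theta_\beta).$$

The first has length $k$. It survives by monotonicity, because either $X_{i+d}\le Y_i$ or its second part is empty.

The second has length at least $\alpha+\beta-k-1$. It also survives, because its second part starts from a position at most $X_{i+d}$. This is clear for $i=0$, while for $i\ge1$ the choice of $i$ gives $Y_{i-1}<X_{i-1+d}\le X_{i+d}$.

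For each fixed $i$, the two lists use disjoint sets of variables. Summing over the $\alpha+1$ values of $i$ proves (3.8).

If $g_{k+2}=0$, then $z^{-k-1}F(w;z)\to g_{k+1}\le g_k$ as $z\to\infty$, and (3.7) holds. Assume then that $g_{k+2}>0$, and fix $J\ge k+2$.

Consider the points $(j,\log g_j)$ with $0\le j\le J$ and $g_j>0$. The upper boundary of their convex hull has an edge with abscissas $\alpha\le k<\beta$. Since $g_j$ is nonincreasing, there are $y\ge1$ and $\kappa>0$ such that $g_j\le\kappa y^{-j}$ for $-1\le j\le J$, with equality at $\alpha$ and $\beta$. Substitution in (3.8) yields $\kappa\le(k+1)g_ky^{k+1}$. Therefore

$$g_j\le(k+1)\,g_k\,y^{k+1-j} \tag{3.9}$$

for $0\le j\le J$. The case $j=k+2$ bounds $y$ independently of $J$. Passing to a convergent subsequence, we find one $y\ge1$ for which (3.9) holds for all $j\ge0$.

Put $z:=y(k+1)/(k+2)$, so that $(y/z)^{k+1}<3$. If $z\le1$, then (3.9) with $j=0$ gives $F(w;1)=1\le3(k+1)g_k$. If $z>1$, summing (3.9) gives

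$$F(w;z)=1+(z-1)\sum_{j\ge1}z^{j-1}g_j\le(k+1)g_ky^{k+1}\,\frac{y-1}{y-z}\le3(k+1)(k+2)\,g_k\,z^{k+1}.$$

In either case (3.7) follows. □

*Proof of Theorem 2.* Assume i), and let $cj\ge k+\delta+1$. By Lemmas 9 and 10,

$$g_j^{(1)}(w)\le\inf_{z\ge1}z^{-k-1}F_2(w;z)\le3(k+1)(k+2)\,g_k^{(2)}(w).$$

Multiplying by $B_w$ and summing over $w$ gives (2.4).

Conversely, assume ii), and take $j=\lceil(k+\delta+1)/c\rceil$. Since $A^{-1}\ge I$,

$$\rho_1^j\le\|T_1^j\|_\infty\le3(k+1)(k+2)\,\|T_2^k\|_\infty\|A^{-1}\|_\infty. \tag{3.10}$$

Taking $j$-th roots and letting $k\to\infty$ gives i).

For the last assertion, note that Lemma 9 uses i) only for the matrix $(1)$ and for the matrices $C$. With one vertex and two loops, choose the closing arc so that $\gamma$ contains both loops. Reversing the arcs belonging to $L$ then makes the graph of $C$ acyclic. Hence the indices can be ordered so that $L$ is strictly lower and $U$ strictly upper triangular. By (2.3), reordering does not change the spectral radii. □

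*Proof of Theorem 3.* Take an integer $q\ge\max(6,2D)$, and put

$$k:=4q-D,\qquad n:=q^2+7q,\qquad h:=n-k+2,\qquad\lambda:=(q/6)^{1/(2q)},\qquad p:=\lambda/2.$$

Then $1\le\lambda\le4/3$. Let $\Gamma$ consist of a path $w=a_1\cdots a_n$ on $n+1$ distinct vertices, together with one *extra* arc from $i$ to $j$ for every pair $(i,j)$. Thus $\delta=1$. *Mark* the arcs $a_x$ and $a_{n+1-x}$ for which $1\le x\le3q$ and $3\nmid x$. There are $4q$ marked arcs, no three of them consecutive.

Define $m_1$ to be $1$ on walks without marked arcs, and $1-p$ on all others. Define $m_2$ to be $1$ on trivial walks, $1/2$ on subwalks of $w$ of length $1,\dots,h-1$, and $0$ on all other walks. Both are methods, by Proposition 1.

For the first, $g_j^{(1)}$ equals $p^j$ on walks with at least $j$ marked arcs, and vanishes otherwise. For the second, each step along $w$ has length $1$ or $h$, with probability $1/2$ each. As $k-1+h>n$,

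$$g_k^{(2)}(w)=2^{-k},\qquad g_{k+D}^{(1)}(w)=p^{4q}=2^{-k-D}q^2/36.$$

Since $q\ge k/4$, the path matrix of $w$ satisfies (2.5).

It remains to prove that $\rho_1\le\rho_2$ on all $\Gamma$-matrices. We claim that every subwalk $v$ of $w$, with $i$ marked arcs, satisfies

$$(zp)^i\le zF_2(v;z)\qquad(z\ge1). \tag{3.11}$$

We may assume $i\ge1$ and $zp>1$, so that $z\ge3/2$. With $\zeta:=z/2$, the left side is $\lambda^i\zeta^i$. For the right side we have

$$zF_2(v;z)\ge\tfrac12\sum_{j\ge0}z^jg_j^{(2)}(v),\qquad z^jg_j^{(2)}(v)\ge\zeta^j\quad(0\le j\le|v|). \tag{3.12}$$

First suppose that $i\le2q$. With $r:=\lfloor(i-1)/2\rfloor$, we have $|v|\ge i+r$. By the inequality of the arithmetic and geometric means,

$$\sum_{j=i-r}^{i+r}\zeta^j\ge(2r+1)\zeta^i\ge\tfrac i2\,\zeta^i.$$

Also $F_2(v;z)\ge z^ig_i^{(2)}(v)\ge\zeta^i$. Hence $zF_2(v;z)\ge\max(3/2,i/4)\,\zeta^i$. Convexity in $i$ on $[0,2q]$ gives $\lambda^i\le1+i/12\le\max(3/2,i/4)$, and (3.11) follows.

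Next suppose that $i>2q$. Then $v$ omits fewer than $2q$ marked arcs of $w$, and hence fewer than $3q$ arcs in all. If $\zeta\ge1$, the sum in (3.12) is at least $(|v|-i)\zeta^i\ge q^2\zeta^i$. If $\zeta<1$, note that one long step and $j-1$ short steps fit into $v$ whenever $1\le j\le q-D$. For these $j$ we have $g_j^{(2)}(v)\ge j2^{-j}$, so the sum is at least

$$\sum_{j=1}^{q-D}j\zeta^j\ge\frac{q^2}8\,\zeta^i.$$

As $\lambda^i\le q^2/36$, this proves (3.11) in the remaining case.

An arbitrary walk $u$ is divided by its extra arcs into subwalks $v_0,\dots,v_\ell$ of $w$. For the second method, a step which leaves one of these subwalks, other than the last, lands exactly at the start of the next. Therefore

$$zF_2(u;z)=\prod_{r=0}^{\ell}zF_2(v_r;z).$$

By (3.11) and $F_2\ge1$, it follows that $z^jg_j^{(1)}(u)\le zF_2(u;z)$ for all $j$. Thus $z^jT_1^jA^{-1}\le zF_2(A;z)$ for every $\Gamma$-matrix $A$. If $z>1$ and $z\rho_2<1$, the right side is finite, whence $z\rho_1\le1$. Since $\rho_2<1$, this gives $\rho_1\le\rho_2$. □

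*Proof of Theorem 4.* An undamped method has $m=1$ on trivial walks, so Lemma 9 applies. Assume i). Taking $j=\tau_1(w)$ and $z>1$ in (3.6) gives

$$c\tau_1(w)\le\tau_2(w)+\delta. \tag{3.13}$$

This proves iii) and, by (3.2), also ii). Conversely, each of ii) and iii) gives $T_1^jA^{-1}\le T_2^kA^{-1}$ whenever $cj-k$ exceeds a constant. Then i) follows as in (3.10).

Now let $A$ be irreducible with $\rho_1(A)>0$. If $\tau_2-c\tau_1$ is bounded on the walks with $B_w\ne0$, the same argument with the methods interchanged gives $\rho_2(A)^c\le\rho_1(A)$, and hence equality.

For the converse, we first show that for either method every entry of $T^kA^{-1}$ is comparable to $\rho(T)^k$. Here and below, $\asymp$ denotes comparability with constants independent of the exponents. Put $S:=NM^{-1}$, so that $T^kA^{-1}=A^{-1}S^k$. Since $A^{-1}>0$,

$$(T^kA^{-1})_{xy}\asymp(T^k\mathbf 1)_x\quad\text{and}\quad(T^kA^{-1})_{xy}\asymp(\mathbf 1^TS^k)_y.$$

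All entries are therefore comparable to their sum $\sigma_k$. The identity $T^{k+\ell}A^{-1}=T^kA^{-1}S^\ell$ gives $\sigma_{k+\ell}\asymp\sigma_k\sigma_\ell$. Iterating this and taking roots yields $\sigma_k\asymp\rho(T)^k$.

Suppose that $\rho_1(A)=\rho_2(A)^c$, and put $z_0:=1/\rho_2(A)>1$. By (3.3), all entries of $F_1(A;z^c)$ and $F_2(A;z)$ have the exact order $(z_0-z)^{-1}$ as $z$ increases to $z_0$.

Suppose also that $\tau_2-c\tau_1$ is unbounded on the walks with $B_w\ne0$. By (3.13) and irreducibility, there are a walk $v$ and arcs $a,b$ with

$$B_{avb}\ne0,\qquad\tau_2(v)-c\tau_1(v)\ge\delta+2c+1.$$

For any walk $w$, let $q$ be the largest number of nonoverlapping occurrences of $avb$ in $w$, and write $w=u_0(avb)u_1\cdots(avb)u_q$. Lemma 8 gives

$$\tau_2(w)\ge q\tau_2(v)+\sum_i\tau_2(u_i),\qquad\tau_1(w)\le q(\tau_1(v)+2)+\sum_i\tau_1(u_i).$$

Applying (3.13) to each $u_i$, we obtain $\tau_2(w)-c\tau_1(w)\ge q-\delta$.

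The total number of occurrences of $avb$ in $w$ is at most $q|avb|$. By (3.4), the coefficient of $B_w$ in $F_1(A;z^c)B_{avb}F_1(A;z^c)$ is therefore at most

$$q\,|avb|\,z^{c\tau_1(w)}\le|avb|\,q\,z^{\delta-q}\,z^{\tau_2(w)}.$$

For $z$ near $z_0$, the factor $qz^{\delta-q}$ is uniformly bounded. Hence

$$F_1(A;z^c)\,B_{avb}\,F_1(A;z^c)\le\text{const}\cdot F_2(A;z).$$

The left side has order $(z_0-z)^{-2}$ and the right side has order $(z_0-z)^{-1}$, a contradiction. □

*Proof of Corollary 5.* The matrix $I-Q_\ell A$ is the sum of $B_w$ over two kinds of walks: the trivial walks at vertices outside $H_\ell$, and the walks $ua$ with $u$ in $H_\ell$ and $a$ not in $H_\ell$. Each walk has at most one initial segment of these kinds. Thus the coefficients of $TA^{-1}$ are $0$ or $1$, and they vanish on trivial walks.

The factors $I-Q_\ell A$ and $I-AQ_\ell$ all have nonnegative coefficients, and hence so do $T$ and $ATA^{-1}$. It follows that the coefficients of $A^{-1}-TA^{-1}$ satisfy Proposition 1 and define an undamped method.

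The same description computes $\tau$. Take as *states* the pairs $(i,\ell)$ with $i$ a vertex of $H_\ell$. A walk from $i$ starts in the state $(i,\ell)$ with least $\ell$. An arc from $i$ to $j$ which lies in $H_\ell$ leads to $(j,\ell)$. Any other arc from $i$ to $j$ leads to $(j,\ell')$, where $\ell'$ is the next index after $\ell$, in cyclic order, with $j$ in $H_{\ell'}$. A transition has cost $1$ if this advance passes from $q$ to $1$, and cost $0$ otherwise. Then $\tau(w)$ is the total cost along $w$.

Run the two sweeps together, and keep the pairs of states reachable from initial pairs. This gives a graph of polynomial size with two costs on each arc. Every path in it decomposes into simple cycles and a path of bounded length, and every cycle can be reached and repeated.

Hence iii) of Theorem 4 holds if and only if $c\le c^*$, where $c^*$ is the least ratio of the second cost to the first over simple cycles of positive first cost. If there are no such cycles, $c^*=+\infty$. Both costs of a simple cycle are bounded by the number of pairs of states. There are thus polynomially many candidate ratios, and each is tested by a search for a negative cycle. □

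*Proof of Proposition 6.* For a regular method, let $\nu$ be the formal series $m^{-1}t$, with $t$ as in (3.1). On path matrices it represents $N$, so $\nu\ge0$. If $m_0>0$ is the value of $m$ on the trivial walk, then $m\nu=t$ gives $m_0\nu(w)\le1$. Hence $\sum_w\nu(w)B_w$ converges on every $\Gamma$-matrix, and equals $N$.

Both $M^{-1}$ and $N$ are thus series in $L$ and $U$ with nonnegative coefficients. Since $\hat L\ge L\otimes I_K$ and $\hat U\ge U\otimes I_K$, we obtain (2.8).

The pattern of $\mathrm{ILU}(q)$ consists of the diagonal and of the pairs $(x,y)$ joined in the graph of $A$ by a path of at most $q+1$ arcs whose interior vertices precede both $x$ and $y$. By [11], there are unique unit lower and upper triangular factors, supported on this pattern, whose product $M$ agrees with $A$ on the pattern. These factors are nonsingular M-matrices, and the splitting is regular.

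Let $K>2(q+1)$. A pair in the pattern of $\hat A$ advances around the ring by between $0$ and $q+1$ copies. So the pattern within each copy is that of $A$. Moreover, if $(x,r)$ and $(r,y)$ are in the pattern, and $x,y$ lie in one copy, then $r$ lies in that copy too.

By uniqueness, the factors of $\hat A$ restrict on each copy to the factors of $A$, and $\hat N$ restricts to $N$. As $\hat N\ge0$, the first inequality in (2.8) holds. The remaining entries of the factors are nonpositive and can only increase their inverses. This gives the second inequality. □

*Proof of Theorem 7.* Assume (2.9). Since $A^{-1}\ge I$, convergence of its left side gives $s\rho(A^{-1}N_1)<1$ whenever $s\rho(A^{-1}N_2)<1$. By Theorem A, $\rho_1\le\rho_2$.

Conversely, assume $\rho_1\le\rho_2$ on $\mathcal M$. Fix $A$ and $s$ as in the statement, and put $z:=1+s$. By Theorem A, both series in (2.9) converge. Their sums are $F_i:=(A-sN_i)^{-1}\ge A^{-1}$.

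Suppose that $(F_1)_{xy}>z(F_2)_{xy}$ for some entry. Form (2.7) with $\eta:=1/(F_1)_{xy}$, and with $K$ so large that (2.8) holds for both methods. Write $E:=\eta E_{yx}\otimes Z_K$, and suppress the factors $\otimes I_K$. Then

$$\rho(A^{-1}E)\le z\rho(F_2E)=z\eta(F_2)_{xy}<1=\rho(F_1E). \tag{3.14}$$

By Theorem A, $\hat A=A-E$ belongs to $\mathcal M$, and the matrix

$$(A-sN_2)-zE=M_2-z(N_2+E)$$

has a nonnegative inverse. The right side is a regular splitting, so $z\rho(M_2^{-1}(N_2+E))<1$. Since $\hat M_2^{-1}\ge M_2^{-1}$, Theorem B gives $z\rho_2(\hat A)<1$.

By hypothesis, $z\rho_1(\hat A)<1$ as well, which means that $s\rho(\hat A^{-1}\hat N_1)<1$. Since $N_1\le\hat N_1$, also $s\rho(\hat A^{-1}N_1)<1$. Thus

$$\hat A-sN_1=(A-sN_1)-E$$

has a nonnegative inverse. The right side is again a regular splitting, so Theorem A gives $\rho(F_1E)<1$. This contradicts (3.14). □
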